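\documentclass[11pt,letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Blind}{\mathrm{Blind}}
\newcommand{\Solo}{\mathrm{Solo}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{Bayesian Analyses of Cardinal Auctions:\\ What Is It Worth to Let Independent Bidders Set the Number of Copies?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{cardinal auction} the bids determine how many copies of a good are issued, and a copy is worth less when more are issued. We determine how much revenue this feature can add. Each bidder has an arbitrary private nonincreasing value curve, the curves are independent across bidders with known finite distributions, and the seller may issue copies that go to no bidder. Let $\Opt$ be the optimal Bayesian revenue. We compare it with two kinds of sequential auctions that are truthful in expectation: \emph{blind} auctions, which draw the number of copies independently of the bids and reveal it last, and \emph{solo} auctions, which sell to one bidder only. Our main results are the following.

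(a) $(1-\eps)\Opt\le \Blind+O(\eps^{-2}\log\frac1\eps)\,\Solo$, and the order of this coefficient is tight. So one of the two auctions earns a constant fraction of $\Opt$. For $n$ bidders with values at most $1$, the largest possible gain from letting bids set the number of copies is $\Theta(n^{2/3}\log^{1/3}n)$.

(b) Randomization can be worth much more. With at most $m$ copies and bidders who have a value and a cap, deterministic truthful auctions lose a worst-case factor $\Theta(\sqrt{\log m})$ if a copy is worthless beyond the cap, and $\Theta(\log m)$ if it is unacceptable. For general finite curves, the better of a deterministic truthful auction and a solo auction loses $\Theta(\log m/\log\log m)$.
\end{abstract}

\section{Introduction}

A seller can issue up to $m$ copies of a good, and each buyer values her copy less when the edition is larger. Who should choose the size of the edition? There are three natural answers:
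\begin{itemize}
\item the seller, who announces the size before the bidding;
\item the seller, who draws the size at random and reveals it after the bidding; or
\item the buyers, through their bids.
\end{itemize}
Cardinal auctions \cite{Mut09} give the third answer. Gupte, Krushevskaja and Muthukrishnan \cite{GKM12} motivate them by the losses of a publisher who sets the number of ads on a page without consulting the advertisers. They analyze two such auctions under full information, and leave open the Bayesian case and bidders with a separate value for every size. We compare the revenue of the three answers in that setting, for independent bidders. The advantage of the third answer over the second turns out to be controlled by what can be earned from a single winner, and we find the exact order of this tradeoff.

\section{Model}

There are $n$ risk-neutral bidders with quasilinear utilities, and each wants one copy. An outcome consists of a \emph{size} $K\in[m]=\{1,\dots,m\}$ and a set of at most $K$ winners. The private \emph{type} of bidder $i$ is a nonincreasing function $v_i:[m]\to[0,\infty)\cup\{-\infty\}$. Her value is $v_i(K)$ if she wins and $0$ otherwise. Types are independent across bidders and have known distributions with finite support. The distributions need not be identical, and one bidder's values for different sizes may be correlated in any way. Three families of types are of special interest.
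\begin{itemize}
\item The \emph{hard cap} $(a,k)$ has value $a$ at sizes up to $k$ and $-\infty$ beyond. This is the utility of a winner in \cite{GKM12}.
\item The \emph{soft cap} $(a,k)$ has value $a$ at sizes up to $k$ and $0$ beyond.
\item A \emph{finite curve} is any type that does not take the value $-\infty$.
\end{itemize}
For $x\in\mathbb R_{\ge0}^m$ we write $v\cdot x=\sum_k v(k)x_k$, where $0\cdot(-\infty)=0$, and $x(C)=\sum_{k\in C}x_k$. Also $t^+=\max\{t,0\}$.

\medskip\noindent
{\bf Motivating Scenarios.}
In display advertising $K$ is the number of slots on the page, and unsold slots carry house ads. For a collector's item $K$ is the print run. In both cases $K$ can exceed the number of winners. This differs from \cite{GKM12}, where the two are equal, and our auctions use the extra freedom. The models coincide if $m$ bidders of value zero are available to fill the edition. In any case our benchmark is at least the revenue of every auction in which $K$ equals the number of winners.

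\subsection{Auctions}

In the following auctions the seller approaches the bidders in a fixed order and shows each a menu with nonnegative prices. The bidder takes a best entry or nothing, and the seller breaks ties.

\medskip\noindent
{\bf Posted prices.} The seller announces a size $k$ and offers each bidder a copy at a personal price, until $k$ copies are sold.

\medskip\noindent
{\bf Blind auctions.} The seller announces a distribution $\pi$ over sizes. A menu entry is a contract $q\in[0,1]^m$, which promises a copy with probability $q_k$ if the size turns out to be $k$. The sale closes as soon as, for some $k$, the promises $q_k$ sold so far add up to more than $k-1$. Thus they never add up to more than $k$. At the end the seller draws $K\sim\pi$, independently of everything else, and picks at most $K$ winners with the promised marginal probabilities.

\medskip\noindent
{\bf Solo auctions.} A menu entry is a vector $x\ge0$ with $\sum_kx_k\le1$. Its buyer gets a copy in an edition of size $k$ with probability $x_k$. The first purchase closes the sale.

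\medskip
In blind and solo auctions the menus may be drawn at random in advance, independently for each bidder. In all three auctions, taking a best entry maximizes a bidder's expected utility whatever the others do.

\begin{example}
A single bidder is equally likely to have hard cap $(2,1)$ or $(1,2)$. Posted prices earn $1$. Let $\pi=(0.9,0.1)$, and offer the contract $(1,0)$ at price $1.8$ and the contract $(1,1)$ at price $1$. The first type cannot risk the cheaper contract, so this blind auction earns $1.4$.
\hfill$\Box$
\end{example}

\subsubsection{Analysis of Auctions}

For a general auction, let $x_{i,k}(v)$ be the probability that $i$ wins and $K=k$, given $v_i=v$. Let $p_i(v)$ be her expected payment. We require Bayesian incentive compatibility and individual rationality: for all types $v,w$ in the support of bidder $i$,
\[
U_i(v):=v\cdot x_i(v)-p_i(v)\ \ge\ \max\{0,\ v\cdot x_i(w)-p_i(w)\}.
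\]
Put $\pi_k=\Pr[K=k]$ and $\rho_{i,k}(v)=\Pr[K=k\mid v_i=v]$. Then
\begin{equation}\label{eq:feas}
x_{i,k}(v)\le\rho_{i,k}(v),\qquad \sum_i\E\,x_{i,k}(v_i)\le k\pi_k .
\end{equation}
$\Opt$ is the supremum of the expected revenue of such auctions. By the revelation principle it bounds the revenue in every Bayes--Nash equilibrium of every cardinal auction with voluntary participation, including $VCG_{CA}$ and $MPP_{CA}$ of \cite{GKM12}.

$\Post$, $\Blind$ and $\Solo$ are the suprema over the three classes above. $\Det$ is the supremum over \emph{deterministic truthful} auctions: those that are deterministic, dominant-strategy truthful and ex post individually rational, with nonnegative payments. They may choose the size from the bids in any way. Clearly $\Post\le\min\{\Blind,\Det\}$.

\subsection{Our Results}

All results are for the model above, and all hidden constants are absolute.

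\begin{itemize}
\item {\em (Letting the bids choose the size)} For every $\eps\in(0,\frac12]$,
\[
(1-\eps)\Opt\ \le\ \Blind+O\!\left(\eps^{-2}\log\tfrac1\eps\right)\Solo
\]
(Theorem~\ref{thm:main}). Hence $\max\{\Blind,\Solo\}=\Omega(\Opt)$, and blind auctions are asymptotically optimal whenever $\Solo=o(\Opt)$. Neither statement depends on $n$, $m$ or the number of types.

The coefficient is tight, logarithm included, already for identically distributed soft caps (Theorem~\ref{thm:tight}). For values at most $1$, the worst case of $\Opt-\Blind$ over all $m$ and all distributions is $\Theta(n^{2/3}\log^{1/3}n)$.

\item {\em (Randomization)} Define
\[
\gamma(m)=\begin{cases}
\sqrt{\log m}&\text{for soft caps,}\\
\log m/\log\log m&\text{for finite curves,}\\
\log m&\text{for hard caps, and for unrestricted types.}
\end{cases}
\]
Then $\Opt\le O(\gamma(m))\Post+O(1)\Solo$ (Theorem~\ref{thm:upper}). In each family there are instances with $\Blind\ge\Omega(\gamma(m))(\Det+\Solo)$ (Theorem~\ref{thm:lower}). For each of the two families of caps, the worst case of $\Opt/\Det$ is $\Theta(\gamma(m))$.
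\end{itemize}

The starting point of the first result is that independent bidders cannot all have much influence on $K$. The difficulty is that $K$ has arbitrarily many possible values and that curves can jump at any of them, so sizes cannot be rounded. Moreover, a small change in one type's allocation can attract other types and destroy the revenue from them. We pass each type's allocation through a queue that moves probability only toward larger sizes. This makes the allocation no more attractive to anyone. We then bound the loss to its owner by an entropy argument, with a different partition of the sizes for each level of value.

\subsection{Related Work}

The closest work is \cite{Mut09,GKM12}, together with \cite{GS10} on bids for exclusive display. These papers study particular auctions without priors. Salek and Kempe \cite{SK08} find optimal auctions when a private scalar multiplies a known function of the number of winners, so that Myerson's theory \cite{Mye81} applies. Private externalities lead to multidimensional problems \cite{JMS96}. General reductions such as \cite{CDW13} address how to compute optimal multidimensional auctions. We know of no earlier bound on the revenue gained by letting bids set the size when caps or curves are private.

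A solo auction with one capped bidder is essentially the FedEx problem \cite{FGKK16}, and with general curves it is the sale of ordered items \cite{CRTT22}. A blind auction with one capped bidder is close to pricing with private demands \cite{DHP17}. Sequential menus that respect supply in expectation come from \cite{CHMS10,Ala14}. There the supply is given, whereas here all winners share one decision that affects both supply and values. Treating high and low types separately follows \cite{LY13,BILW14}. Lemma~\ref{lem:reprice} is a one-sided form of the discounting and surrogate arguments of \cite{DW12,RW15,COVZ21}.

That few independent agents can be pivotal is classical \cite{MP90,AS00}. It underlies the results of Norman \cite{Nor04} and Fang and Norman \cite{FN10} that, for a fixed set of excludable public goods, provision need not depend on reports in the limit of a large economy. Theorem~\ref{thm:main} is a result of that kind which holds in every finite market, for any number of ordered alternatives, with a sharp error term. The lower bounds in Section~\ref{sec:det} use sequences of lotteries on geometric scales of value, as in \cite{BCKW10,HN19}.

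\section{Preliminary Observations}

We assume that some value is positive with positive probability, since otherwise all revenues are zero. Let $A_k$ be the best revenue from announcing size $k$ and posting one price to everybody. Then $A_k\le\Post$ and $0<A_1\le\Solo$. We start with a standard bound on demand.

\begin{lemma}\label{lem:demand}
If $B>0$ and $kz\ge B\ge2A_k$, then $\sum_i\Pr[v_i(k)\ge z]\le B/z$.
\end{lemma}
\begin{proof}
Let $N$ count the bidders with $v_i(k)\ge z$, and let $\mu=\E N$. By independence,
\[
\E\min\{k,N\}\ge k\,\E[1-(1-1/k)^N]\ge k(1-e^{-\mu/k})\ge(1-1/e)\min\{k,\mu\}.
\]
Since $z\,\E\min\{k,N\}\le A_k\le B/2$, we get $\min\{k,\mu\}<B/z\le k$. Hence $\mu<B/z$.
\end{proof}

The next observation limits the influence of the bidders on the size.

\begin{lemma}\label{lem:influence}
For every auction, every partition $\mathcal C$ of $[m]$ and every $\eps>0$,
\[
\sum_i\E\sum_{C\in\mathcal C}\big(\rho_i(v_i)(C)-(1+\eps)\pi(C)\big)^+\le\frac{\ln|\mathcal C|}{\ln(1+\eps)} .
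\]
\end{lemma}
\begin{proof}
Let $\hat K$ be the cell that contains $K$. Since types are independent, mutual information satisfies $\sum_iI(v_i;\hat K)\le I(v_1,\dots,v_n;\hat K)\le\ln|\mathcal C|$. Omitting cells of probability zero,
\[
I(v_i;\hat K)=\E\sum_C\psi\big(\rho_i(v_i)(C),\pi(C)\big),\qquad\psi(a,b)=a\ln(a/b)-a+b .
\]
The function $\psi$ is nonnegative, and its derivative in $a$ is $\ln(a/b)$. So $\psi(a,b)\ge\ln(1+\eps)\,(a-(1+\eps)b)^+$.
\end{proof}

We will alter allocations, and we need to restore incentives without increasing demand.

\begin{lemma}\label{lem:reprice}
Fix an auction and a bidder with type probabilities $f$, and drop her index. Let $G$ be a set of her types. For $s\in G$ let $y(s)\in\mathbb R^m_{\ge0}$ and $\ell(s)\in[0,\infty)$ satisfy
\begin{equation}\label{eq:onesided}
s\cdot y(s)\ge s\cdot x(s)-\ell(s),\qquad w\cdot y(s)\le\max\{0,\,w\cdot x(s)\}\ \text{ for all her types }w .
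\end{equation}
For every $\eta\in(0,1)$ there is a random menu, offering some of the $y(s)$ at nonnegative prices, such that entry $s$ is bought with probability at most $f(s)$ and the expected payment is at least
\[
(1-\eta)\sum_{s\in G}f(s)\big(p(s)-\ell(s)/\eta\big).
\]
\end{lemma}
\begin{proof}
A menu induces a map $\sigma$ from types to $G\cup\{\bot\}$, where $\bot$ means no purchase. For each of the finitely many maps that arise, keep a menu that induces it with the largest revenue $r_\sigma$. Let $g_\sigma(s)$ be the probability that $\sigma$ selects $s$. The best mixture of these menus subject to $\E g_\sigma\le f$ solves a linear program, which the empty menu makes feasible. By duality its value is
\begin{equation}\label{eq:dual}
\min_{\lambda\ge0}\ \max_\sigma\ \Big[r_\sigma-\sum_{s\in G}\lambda(s)g_\sigma(s)+\sum_{s\in G}\lambda(s)f(s)\Big].
\end{equation}
Fix $\lambda$, and put $\mu(s)=p(s)-\lambda(s)$ and $\mu(\bot)=0$. Offer each $s$ with $\mu(s)\ge0$ at the price $p(s)-\eta\mu(s)=\lambda(s)+(1-\eta)\mu(s)$.

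An offered $s$ has $p(s)\ge0$. So by (\ref{eq:onesided}) and the incentive constraints, it gives type $w$ utility at most $U(w)+\eta\mu(s)$. The same bound holds for $\bot$. If $w$'s own entry is offered, it gives her at least $U(w)-\ell(w)+\eta\mu(w)$, and therefore $\mu(\sigma(w))\ge\mu(w)-\ell(w)/\eta$. This inequality also holds for the other $w\in G$, because $\mu(\sigma(w))\ge0$ for every type. So for this menu the bracket in (\ref{eq:dual}) is at least
\[
(1-\eta)\sum_{s\in G}f(s)\big(\mu(s)-\ell(s)/\eta\big)+\sum_{s\in G}f(s)\lambda(s),
\]
which is at least the claimed amount.
\end{proof}

\begin{lemma}\label{lem:high}
Let $h\ge4A_1$. Then $\sum_i\Pr[v_i(1)\ge h]\le\frac12$, and in every auction the types with $v(1)>h$ contribute at most $2\,\Solo$ to the expected revenue.
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{lem:demand} with $k=1$, $z=h$ and $B=h/2$. Apply Lemma~\ref{lem:reprice} to the types with $v(1)>h$, taking $y=x$ and $\ell=0$, and use the menus in a solo auction. The purchase probabilities sum to at most $\frac12$, so every bidder is reached with probability at least $\frac12$. Now let $\eta\to0$.
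\end{proof}

\section{Revenue Analyses of Blind Auctions}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, for independent nonincreasing types and every $\eps\in(0,\frac12]$,
\[
(1-\eps)\Opt\le\Blind+C_0\,\eps^{-2}\ln(1/\eps)\,\Solo .
\]
\end{theorem}
\begin{proof}
It suffices to prove this with $1-13\eps$ on the left, for $\eps\le1/26$. Fix an auction with revenue $R\ge0$ and size distribution $\pi$. Our blind auction uses the same $\pi$. Put
\[
h=4\,\Solo,\qquad B=4\,\Opt,\qquad H=B/\eps,\qquad \Delta=1+\lceil\eps^{-1}\ln(2/\eps^3)\rceil .
\]
Call a type $v$ \emph{low} if $v(1)\le h$. By Lemma~\ref{lem:high}, low types pay at least $R-2\,\Solo$ in total. Call a size $k$ \emph{rich} for $v$ if $kv(k)>H$.

\medskip\noindent
{\bf The queue.} Fix a bidder $i$ and a low type $v$, and write $x=x_i(v)$. Define capacities
\[
c_k=\begin{cases}(1+\eps)\pi_k&\text{if $k$ is rich for $v$,}\\ \min\{x_k,(1+\eps)\pi_k\}&\text{otherwise.}\end{cases}
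\]
Starting from $b_0=0$, define for $k=1,\dots,m$
\[
\tilde y_k=\min\{c_k,\ b_{k-1}+x_k\},\qquad b_k=b_{k-1}+x_k-\tilde y_k,\qquad y_k=(1-\Delta/k)^+\,\tilde y_k .
\]
Probability that does not fit at one size thus waits for a larger size. Since $b_k=(b_{k-1}+x_k-c_k)^+$, the backlog satisfies
\begin{equation}\label{eq:backlog}
b_k=\sum_{l\le k}(x_l-\tilde y_l)=\max_{1\le j\le k+1}\ \sum_{l=j}^k(x_l-c_l)\ \ge0 .
\end{equation}
For types that are not low, let $\tilde y$, $y$ and $b$ be zero. By Lemma~\ref{lem:demand} with $z=H/k$, size $k$ is rich for at most $\eps k$ bidders in expectation. At other sizes $\tilde y_k\le x_k$. So (\ref{eq:feas}) gives
\begin{equation}\label{eq:supply}
\sum_i\E\,\tilde y_{i,k}\le(1+2\eps)k\pi_k,\qquad \sum_i\E\,y_{i,k}\le(1+2\eps)(k-\Delta)^+\pi_k .
\end{equation}

\medskip\noindent
{\bf No type gains.} We check the second condition in (\ref{eq:onesided}). Let $w$ be any type. By (\ref{eq:backlog}), every prefix sum of $y$ is at most that of $x$. If $w\cdot x$ is finite, monotonicity gives $w\cdot y\le w^+\cdot y\le w^+\cdot x=w\cdot x$.

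Otherwise $w(r)=-\infty$ for some $r$ with $x_r>0$. Then $\pi_r>0$ and $\tilde y_r>0$. If $r>\Delta$, then $y_r>0$ and $w\cdot y=-\infty$. If $r\le\Delta$, then $w=-\infty$ on the whole support of $y$, so $w\cdot y\le0$.

\medskip\noindent
{\bf The owner loses little.} By individual rationality $v$ is finite on the support of $x$, and hence on that of $\tilde y$. Let $\kappa(z)$ be the number of sizes with $v(k)>z$. The loss $\ell=v\cdot x-v\cdot y$ satisfies
\begin{equation}\label{eq:loss}
0\le\ell\le\int_0^hb_{\kappa(z)}\,dz+h\Delta\sum_k\frac{\tilde y_k}k .
\end{equation}
Let $\Lambda$ be the expected sum of the losses of all bidders of low type. By (\ref{eq:supply}), the last term of (\ref{eq:loss}) contributes at most $2\Delta h$ to $\Lambda$.

Fix $z\in(0,h)$ and let $N=\lceil H/z\rceil\le 2H/z$. We define a partition $\mathcal C$ of $[m]$ that depends only on $z$ and $\pi$. Every size up to $N$ is a singleton cell. For $j=1,\dots,N$, so is the first size $k$ with $\pi_1+\dots+\pi_k\ge j/N$. The remaining sizes form at most $N+1$ maximal runs, and each run is a cell. Every run has probability at most $1/N$, and $|\mathcal C|\le4N$.

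Write $D(C)=(\rho_i(v)(C)-(1+\eps)\pi(C))^+$. By (\ref{eq:backlog}), $b_{\kappa(z)}$ is the sum of $x_k-c_k$ over a possibly empty interval $I$ of sizes at most $\kappa(z)$. Every size in $I$ above $N$ is rich for $v$. We split this sum by cells.
\begin{itemize}
\item A singleton $C=\{k\}$ contributes at most $(x_k-(1+\eps)\pi_k)^+\le D(C)$.
\item A run $C\subseteq I$ consists of rich sizes, so it contributes $x(C)-(1+\eps)\pi(C)\le D(C)$.
\item A run $C$ that meets $I$ only in part contributes at most $\rho_i(v)(C)\le D(C)+2/N$.
\end{itemize}
There are at most two runs of the last kind, and none unless $N<m$ and $v(N)\ge z$. By Lemma~\ref{lem:demand}, that happens for at most $B/z\le\eps N$ bidders in expectation. Lemma~\ref{lem:influence} now gives
\[
\sum_i\E\,b_{i,\kappa_i(z)}\le\frac{\ln4N}{\ln(1+\eps)}+4\eps\le\frac2\eps\ln\frac{8H}z+1 .
\]
Integrating over $z$, we get $\Lambda\le(2\Delta+1)h+\frac{2h}\eps\big(1+\ln\frac{8H}h\big)$. Since $\ln t\le t$, we have $\ln(H/h)\le\eps^3B/h+4\ln(1/\eps)$. Therefore
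\begin{equation}\label{eq:Lambda}
\Lambda/\eps\le8\eps\,\Opt+O\big(\eps^{-2}\ln(1/\eps)\big)\Solo .
\end{equation}

\medskip\noindent
{\bf The auction.} Apply Lemma~\ref{lem:reprice} to the low types of each bidder, with $\eta=\eps$. If all bidders saw their menus, they would pay at least $(1-\eps)(R-2\,\Solo-\Lambda/\eps)$ in expectation. Multiply all entries and prices by $1-3\eps$, which changes no choice. The entry $y$ becomes the contract $q_k=(1-3\eps)y_k/\pi_k\le1$, where $q_k=0$ if $\pi_k=0$.

Let $Q_k$ be the sum of the promises $q_k$ that would be bought if the sale never closed. For $k\le\Delta$ it is zero. For $k>\Delta$ it is a sum of independent variables in $[0,1]$. Its mean is at most $(1-\eps)(k-\Delta)$, by (\ref{eq:supply}) and the bound on purchase probabilities in Lemma~\ref{lem:reprice}. Since $(e^\eps-1)(1-\eps)\le\eps-\eps^2/2$,
\[
\Pr[Q_k>k-1]\le\exp\big((e^\eps-1)\E Q_k-\eps(k-1)\big)\le e^{-\eps(\Delta-1)}e^{-\eps^2(k-\Delta)/2}.
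\]
The sum over all $k>\Delta$ is at most $(\eps^3/2)(2/\eps^2)=\eps$. So each bidder is reached with probability at least $1-\eps$, independently of her own type and menu. Hence
\[
\Blind\ge(1-5\eps)R-2\,\Solo-\Lambda/\eps .
\]
Substitute (\ref{eq:Lambda}) and let $R\to\Opt$.
\end{proof}

With $\eps=\frac12$ we obtain $\max\{\Blind,\Solo\}=\Omega(\Opt)$. If all values are at most $1$, then $\Solo\le1$ and $\Opt\le n$. For $n\ge2$, the choice $\eps=\frac12(\ln n/n)^{1/3}$ gives $\Opt-\Blind=O(n^{2/3}\log^{1/3}n)$.

\paragraph{Tightness.} The seller can gain this much by leaning slightly toward the most popular cap.

\begin{theorem}\label{thm:tight}
For every large integer $d$ there is an instance with $n=\lceil d^3\ln d\rceil$ bidders, whose types are i.i.d.\ soft caps $(a,k)$ with $a\in[\frac12,1]$, such that $\Opt\ge\frac n2+\frac n{32d}$, while every auction whose size is independent of the bids earns at most $\frac n2$.
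\end{theorem}
\begin{proof}
Let $m=n+d$. For $s=0,\dots,d$, type $s$ is the soft cap $(a_s,n+s)$ with $a_s=d/(d+s)$. Type $0$ has probability $\frac12$, and each other type has probability $\frac1{2d}$. So $F_s=\Pr[\text{type}\le s]$ satisfies $F_sa_s=\frac12$.

Fix a bidder. Let $p_s$ be her payment when she reports $s$, and let $X_s(r)$ be the probability that she then wins with $K\le n+r$. Put $p_{d+1}=0$ and $X_{d+1}=0$. The incentive constraints include
\begin{equation}\label{eq:chain}
p_s-p_{s+1}\le a_s\big(X_s(s)-X_{s+1}(s)\big),\qquad s=0,\dots,d .
\end{equation}
So her expected payment is
\begin{equation}\label{eq:chainsum}
\sum_{s=0}^dF_s(p_s-p_{s+1})\le\frac12\Big(X_0(0)+\sum_{s=1}^d\big(X_s(s)-X_s(s-1)\big)\Big).
\end{equation}
If $K$ is independent of the bids, the right side is at most $\frac12\big(\Pr[K\le n]+\sum_{s\ge1}\pi_{n+s}\big)=\frac12$.

To do better, let $J^*$ be the most frequent report among $1,\dots,d$, with ties broken uniformly. By symmetry $\alpha=\Pr[J^*=s\mid\text{bidder $i$ has type }s]$ is the same for all $i$ and all $s\ge1$. The expected number of bidders of type $J^*$ is $n\alpha/2$. We use the following fact \cite[Theorem 1]{RS98}: if $N$ balls are thrown uniformly into $d$ bins, where $d\to\infty$ and $N/(d\ln^3d)\to\infty$, then with probability $1-o(1)$ the largest load is $N/d+(1+o(1))\sqrt{2N\ln d/d}$. Here the number $N$ of bidders with nonzero index is binomial with mean $n/2$, and the largest load is always at least $N/d$. Hence
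\[
\frac{n\alpha}2\ge\frac n{2d}+(1-o(1))\sqrt{\frac{n\ln d}d},\qquad\text{that is,}\qquad\alpha\ge\frac1d+\frac{2-o(1)}{d^2}.
\]

Let $\theta=1/(8d^2)$ and $\beta=(\frac14-\theta)/d$. Then $\frac1d\le4(\beta+\theta)\le\frac1d+\frac1{2d^2}\le\alpha$. By mixing $J^*$ with a uniform index we obtain an index $J$ that, given a bidder's report $s\ge1$, equals $s$ with probability $4(\beta+\theta)$ and each other index with probability $4\beta$. Given report $0$ it is uniform. Put $y_s=\frac34-\theta-\frac s{4d}$. The auction is as follows.
\begin{itemize}
\item With probability $\frac34$ it sets $K=n$. Report $0$ wins, and report $s\ge1$ wins with probability $\frac43y_s$.
\item With probability $\frac14$ it sets $K=n+J$. Reports $s\ge1$ win, and report $0$ wins with probability $4d\beta$.
\end{itemize}
This is feasible since $K\ge n$. For $0\le r,s\le d$ it gives
\[
X_s(r)=y_s+r\beta+\theta\,\mathbf 1[s\le r].
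\]
Define the payments by equality in (\ref{eq:chain}), and let $u_r(s)=a_rX_s(r)-p_s$. For $s<d$,
\[
u_r(s)-u_r(s+1)=a_r\Big(\frac1{4d}+\theta\,\mathbf 1[s=r]\Big)-a_s\Big(\frac1{4d}+\theta\Big).
\]
This is negative for $s<r$ and zero for $s=r$. For $s>r$ it is nonnegative, because $a_r/a_s\ge1+\frac1{2d}=1+4d\theta$. So truthful reporting is optimal. Next, $u_d(d)=0$. For $r<d$, the identities $ra_r=d(1-a_r)$ and $y_d-d\beta=\frac14$ give
\[
u_r(d)=\tfrac14\big(a_r-\tfrac12\big)-\tfrac\theta2\ge\tfrac1{16d}-\tfrac1{16d^2}\ge0 .
\]
So the auction is individually rational. Equality holds in (\ref{eq:chainsum}), and each bidder pays in expectation
\[
\tfrac12\big(\tfrac34+d(\beta+\theta)\big)=\tfrac12+\tfrac{d-1}{16d^2}\ge\tfrac12+\tfrac1{32d}.\qedhere
\]
\end{proof}

The gap $n/(32d)$ has order $n^{2/3}\log^{1/3}n$, and other values of $n$ are covered by adding bidders of value zero. For small $\eps$, take $d=\lfloor1/(64\eps)\rfloor$. Then $(1-\eps)\Opt-\Blind\ge n/(64d)=\Omega(\eps^{-2}\log\frac1\eps)$, while $\Solo\le1$. So the coefficient in Theorem~\ref{thm:main} is optimal up to a constant.

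\paragraph{Contrasts.} The constant-factor guarantee needs both the solo term and monotone values.

\begin{example}
One bidder has a soft cap $(2^{m-s},s)$ with $s\in[m]$, where $\Pr[s\le r]=2^{r-m}$. Offering each size $s$ at price $2^{m-s}$ earns $(m+1)/2$. The argument of (\ref{eq:chainsum}) shows that $\Blind\le1$.
\hfill$\Box$
\end{example}

\begin{example}
Drop monotonicity and adapt the partition instance of \cite{BIK07}. There are $t^t$ groups of $t$ bidders. Independently with probability $1/t$, a member of group $g$ has value $1$ for size $t+g$. All other values are $0$. With probability at least $1-1/e$ some group is interested in its entirety and can be charged $t$. So $\Opt\ge(1-1/e)t$, while $\Blind\le1$ and $\Solo\le1$.
\hfill$\Box$
\end{example}

\section{Revenue Analyses of Deterministic Auctions}\label{sec:det}

A blind auction keeps the size secret during the sale. We now find what is lost by announcing it. We then show that no deterministic truthful auction avoids this loss in the worst case, however it uses the bids.

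\begin{theorem}\label{thm:upper}
Let $m\ge4$, and let the types be independent and belong to one of the families in the definition of $\gamma$. Then $\Opt\le O(\gamma(m))\Post+O(1)\Solo$. If all types are soft caps, or all are hard caps, then also $\Opt\le O(\gamma(m))\Det$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, for the first claim it suffices to bound the revenue of a blind auction. In such an auction $x_i(v)\le\pi$ and $p_i(v)\ge0$. In this proof put $h=4\,\Post$ and $L=\lceil\log_2m\rceil$. By Lemma~\ref{lem:high} we need only consider \emph{low} types, those with $v(1)\le h$. Call a size $k$ \emph{rich} for $v$ if $kv(k)>h$. The \emph{total} of a quantity over a set of types means the expectation of its sum over the bidders with such types.

Split the value $v\cdot x(v)$ into the part $W(v)$ from rich sizes and the rest, $c(v)$. By (\ref{eq:feas}) the total of $c$ is at most $h$. So the types with $p\le4c$ pay at most $4h$ in total. Call the other low types \emph{active}. An active type has a rich size, since $p\le c+W$. Let $\tau(v)$ be its value at the first rich size. Then
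\begin{equation}\label{eq:active}
\tfrac34p(v)\le W(v)\le\tau(v).
\end{equation}
The \emph{scale} of $v$ is the integer $s\in[L]$ with $h2^{-s}<\tau(v)\le h2^{1-s}$. The first rich size exceeds $2^{s-1}$, so $v(2^{s-1})>h2^{-s}$. By Lemma~\ref{lem:demand} with $B=h/2$, at most $2^{s-1}$ bidders in expectation have scale $s$. Thus
\begin{equation}\label{eq:tau}
\text{the total of $\tau$ over active types is at most }hL .
\end{equation}
With (\ref{eq:active}) this proves the first claim for unrestricted types, and so for hard caps.

For the other families we use a \emph{trial sale}: announce a size $j\sim\pi$, and offer each bidder a random price of at least $h/j$, drawn independently of the types. By Lemma~\ref{lem:demand}, at most $j/2$ bidders in expectation can afford $h/j$. So each bidder finds a copy left with probability at least $\frac12$, whatever her type and price. Hence a trial sale would earn at most $2\,\Post$ even if copies never ran out.

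\medskip\noindent
{\bf Finite curves.} We may assume $L$ is large. Let $\delta=8/\log_2L$. By (\ref{eq:tau}), active types with $p\le\delta\tau$ pay $O(L/\log L)\Post$ in total. Call the other active types \emph{significant}. We show that each bidder's significant types occupy few scales.

Let $X_v(k)=\sum_{l\le k}x_l(v)$. Suppose $v$ and $w$ are significant types of one bidder, and the scale of $w$ exceeds that of $v$ by at least $t=\lceil\log_2(11/\delta)\rceil$. Then $p(w)\le\frac43\tau(w)\le\delta\tau(v)/4$. Write $v$ as $\min\{v,\tau(v)\}$ plus a nonnegative remainder, which vanishes on rich sizes. Incentive compatibility gives
\[
p(v)-p(w)\le v\cdot(x(v)-x(w))\le c(v)+\tau(v)\|X_v-X_w\|_\infty .
\]
Since $p(v)-c(v)>\frac34\delta\tau(v)$, it follows that $\|X_v-X_w\|_\infty>\delta/2$.

View $X_v(k)$ as a function of $\pi_1+\dots+\pi_k$ and interpolate linearly. Because $x(v)\le\pi$, this is a nondecreasing $1$-Lipschitz function on $[0,1]$ that vanishes at $0$. Record its values at the multiples of $\delta/4$, rounded down to multiples of $\delta/4$. Successive entries differ by $0$ or $\delta/4$, so there are at most $2^{4/\delta}=\sqrt L$ records. Functions with the same record differ by at most $\delta/2$. Hence a bidder's significant types occupy at most $t\sqrt L$ scales.

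In a trial sale, pick one of these scales $s$ uniformly for each bidder who has any, and offer her the price $\max\{\delta h2^{-s}/4,\ h/j\}$. A significant $v$ of scale $s$ has $W(v)\ge\frac34\delta\tau(v)$. So the rich sizes $j$ with $v(j)\ge\delta\tau(v)/4$ have $\pi$-probability at least $\delta/2$. At these sizes she buys, and pays at least $\delta\tau(v)/8$. Thus the total of $\tau$ over significant types is at most $32t\sqrt L\,\delta^{-2}\Post=o(L/\log L)\Post$, and (\ref{eq:active}) completes this case.

\medskip\noindent
{\bf Random prices for caps.} The following construction applies to any auction with nonnegative payments, and to either kind of cap. Fix a bidder. For $b>0$, let $g(b,j)$ be $1/b$ times the best utility that the cap $(b,j)$ could get by reporting one of her types or by staying out. Then $g\in[0,1]$, and $g$ is continuous in $b$ and nondecreasing in both arguments. Draw $\xi$ uniformly from $(0,1)$ and let $P_j=\inf\{b>0:g(b,j)\ge\xi\}$, with $\inf\emptyset=\infty$. Then $P_j$ is nonincreasing in $j$, and $\Pr[a<P_j\le2a]=g(2a,j)-g(a,j)$.

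Consider one of her types $(a,k)$, with $a>0$, payment $\delta a$ and cumulative allocation $X$. From now on $\delta$ depends on the type. The incentive constraints give $g(a,k)=X(k)-\delta$. Also $g(2a,k)\ge X(k)-\delta/2$, and for soft caps $g(2a,j)\ge X(j)-\delta/2$ for all $j$. Therefore
\begin{equation}\label{eq:price}
\Pr[a<P_j\le2a]\ge\delta/2-\big(X(k)-X(j)\big)
\end{equation}
holds for $j=k$ with either kind of cap, and for all $j\le k$ with soft caps.

\medskip\noindent
{\bf Soft caps.} Run a trial sale with the prices $\max\{P_j/2,\ h/j\}$. The rich sizes of an active type $(a,k)$ form an interval ending at $k$. By (\ref{eq:active}) its $\pi$-probability is at least $3\delta/4$. So the rich sizes $j$ with $\pi_{j+1}+\dots+\pi_k\le\delta/4$ have probability at least $\delta/4$. At each of them, by (\ref{eq:price}), the price lies in $(a/2,a]$ with probability at least $\delta/4$. The type thus pays at least $a\delta^2/32$ in expectation, and the total of $a\delta^2$ over active types is at most $64\,\Post$. Here $a=\tau$. By Cauchy--Schwarz and (\ref{eq:tau}), the total of the payments $a\delta$ is at most $\sqrt{64\,\Post\cdot hL}=16\sqrt L\,\Post$.

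\medskip\noindent
{\bf Removing the solo term.} For the second claim it suffices to show that $\Solo\le12\,\Det$ for caps. Fix a solo auction. It has at most one winner, so low types pay at most $h\le4\,\Det$ in total. Construct the prices $P_j$ from this auction. Offer each bidder in turn every size $j$ at the price $\max\{P_j/2,\ h\}$, and stop at the first purchase. By Lemma~\ref{lem:high} each bidder is reached with probability at least $\frac12$. For a type $(a,k)$ with $a>h$, size $k$ is a cheapest useful size. By (\ref{eq:price}) she pays at least $a\delta/4$ in expectation when reached. For fixed values of the $\xi$'s this auction is deterministic and truthful. So such types paid at most $8\,\Det$ in the solo auction.
\end{proof}

\paragraph{Tightness.} All three orders are attained.

\begin{theorem}\label{thm:lower}
For each of the three families and every large $m$, there is an instance with i.i.d.\ types from that family in which $\Blind\ge\Omega(\gamma(m))(\Det+\Solo)$.
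\end{theorem}
\begin{proof}
Put $M=L(L+1)$ and $n=M(2^{L+1}-1)$, where $L$ is the largest perfect square for which $n+L\le m$. Then $L=\Theta(\log m)$. Divide the sizes into classes. Class $0$ holds the sizes up to $n$, class $j\in[L]$ is $\{n+j\}$, and class $L+1$ holds the rest.

We first construct types $w_1,\dots,w_L\le1$ that are constant on each class and nonpositive on class $L+1$, a distribution $\pi$ on $\{n,\dots,n+L\}$, and vectors $0\le x_1,\dots,x_L\le\pi$, such that
\begin{equation}\label{eq:gap}
w_s\cdot x_s\ge\beta+\max\{0,\ \max_{t>s}w_s\cdot x_t\}\quad\text{for all }s,\qquad\text{where }L\beta=\Omega(\gamma(m)).
\end{equation}
\begin{itemize}
\item {\em Hard caps.} Let $\pi_n=\frac12$ and $\pi_{n+j}=\frac1{2L}$ for $j\in[L]$. Let $w_s$ be the hard cap $(1,n+s)$, and let $x_s$ be $\pi$ restricted to sizes up to $n+s$. Then (\ref{eq:gap}) holds with $\beta=\frac12$.

\item {\em Soft caps.} Let $d=\sqrt L$, and let $\pi$ be uniform on $n+1,\dots,n+2d$. Turn the string $q_1=1^d0^d$ into $q_{L+1}=0^d1^d$ by $L$ adjacent swaps $10\to01$. Say step $s$ swaps positions $j_s$ and $j_s+1$. Let $x_s$ be $q_s/(2d)$ placed on the support of $\pi$, and let $w_s$ be the soft cap $(1,n+j_s)$. No swap increases a prefix sum, and step $s$ lowers the $j_s$th prefix sum by one. So (\ref{eq:gap}) holds with $\beta=1/(2d)$.

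\item {\em Finite curves.} Let $d=\lceil64\ln L\rceil$, and let $\pi$ be uniform on $n+1,\dots,n+2d$. Choose $S_1,\dots,S_L\subseteq[d]$ with $|S_s\setminus S_t|\ge d/8$ for all $s\ne t$. Such sets exist, because by Hoeffding's inequality uniformly random sets fail for a given pair with probability at most $e^{-d/32}\le L^{-2}$. For each $j\in[d]$, let $x_s$ put mass $1/(2d)$ on size $n+2j-1$ if $j\in S_s$, and on size $n+2j$ otherwise. Let $w_s$ be the sum over $j\in S_s$ of the soft caps $(1/d,\,n+2j-1)$. Then $w_s\cdot(x_s-x_t)=|S_s\setminus S_t|/(2d^2)$. So (\ref{eq:gap}) holds with $\beta=1/(16d)$.
\end{itemize}

Each bidder has the \emph{ordinary} type $2^{-s}w_s$ with probability $M2^s/n$, for $s\in[L]$. For $j=0,\dots,L$, she is \emph{probe} $j$ with probability $L/n$. Probe $j$ is the cap $(1,n+j)$, hard in the first construction and soft in the others. These probabilities sum to one, and $\Solo\le1$.

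Offer every bidder each $x_s$ at the price $\beta2^{-s}$. Since $K\ge n$, this blind auction reaches every bidder. By (\ref{eq:gap}), ordinary type $s$ takes an entry of index at most $s$ and pays at least $\beta2^{-s}$. Hence $\Blind\ge ML\beta$.

It remains to show that $\Det\le7M$. Fix a deterministic truthful auction, a bidder $i$ and the reports of the others. Let $\phi(j)$ be the lowest price at which some report of $i$ wins with a size of class at most $j$. Put $\phi(j)=\infty$ if there is none, and $\phi(-1)=\infty$. Call $j\in\{0,\dots,L\}$ a \emph{drop} if $\phi(j)<\min\{1,\phi(j-1)\}$.

An ordinary type that pays $z>0$ wins in some class $j\le L$, and $z\le\frac12$. Truthfulness and monotonicity force $z=\phi(j)$. So $z$ is the value of $\phi$ at a drop. The ordinary types that can afford $z$ have probability at most $2M/(nz)$. Thus each drop accounts for at most $2M/n$ of the expected payment of $i$'s ordinary types.

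If $j$ is a drop, then truthfulness forces probe $j$ to win in class exactly $j$. So, over the others' types, the probability that $j$ is a drop is at most the probability that $K$ is in class $j$ given that $i$ is probe $j$. Apply Lemma~\ref{lem:influence} to this auction, with $\eps=1$ and the partition into classes, and keep only the terms that pair probe $j$ with class $j$. The expected number of drops, summed over all bidders, is at most
\[
2n+\frac nL\log_2(L+2)\le3n .
\]
So ordinary types pay at most $6M$ in total. The expected number of probes is $M$, and each pays at most $1$.
\end{proof}

\section{Concluding Remarks and Future Directions}

For independent bidders whose values fall with the number of copies, letting the bids set that number adds at most a constant factor to the better of a blind and a solo auction. When the revenue available from a single winner is negligible, it adds a vanishing fraction, and we have determined the worst-case rate. Drawing the number secretly, on the other hand, can beat every deterministic truthful cardinal auction by an unbounded factor.

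Our auctions may issue copies that go to no bidder, and we do not know what replaces Theorem~\ref{thm:main} when the size must equal the number of winners and no fillers are available. The menus can have one entry per type, and we have not optimized the constants. It would also be interesting to treat page layouts that are only partially ordered, such as mixtures of text and image ads. The queue in our proof uses a total order on which all bidders agree.

\end{document}
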